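\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}[1]{\left[#1\right]_0^1}
\newcommand{\pen}{\operatorname{pen}}
\renewcommand{\hat}{\widehat}
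\renewcommand{\tilde}{\widetilde}

\title{Conformal set estimation with optimal stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how stable a small conformal region can be under contamination
of mass $\eta$, when nothing is assumed about the clean law. For every class
of sets of VC dimension $d$ we construct a randomised region with coverage
exactly $1-\alpha$, whose mean volume is, with high probability, at most that
of the best set of mass $1-\alpha+\varepsilon$ in the class, and which moves
by at most $K\eta$ in symmetric-difference probability. Up to logarithmic
factors, $K$ is of order $\sqrt d/\varepsilon$, and we prove that this is
optimal. For Euclidean balls we obtain $K=14$ in every dimension, from
pairwise distances alone, at the price of a factor $\exp(d^{1/2+o(1)})$ in
volume; with polynomially many observations this price is also unavoidable.
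Finally, if an arbitrarily small additive remainder is allowed, the optimal
volume and a constant free of $d$ can be had together from $O(d)$
observations.
\end{abstract}

\section{Introduction}

A conformal procedure turns a sample $\aleph_n=(X_1,\dots,X_n)$ into a region
that contains the next observation with probability at least $1-\alpha$,
whatever the exchangeable law of the data \citep{vovk}. Coverage alone does
not make a region useful. It should also be small, and it should remain
essentially the same when a few observations are replaced by outliers.

The size of prediction regions has been studied through density level sets
\citep{lei} and through minimum volume sets in a class of finite
Vapnik--Chervonenkis (VC) dimension \citep{polonik,scott,gao}. The second
approach needs no assumption on the law: order $d/\varepsilon^2$ observations
suffice to compete with the best set of mass $1-\alpha+\varepsilon$. The
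effect of contamination on conformal coverage and on interval length is
analysed in \citep{clarkson,bashari,zhang}. These results do not say how far
the region itself moves.

That question was addressed by Cholaquidis, Joly and Moreno \citep{cjm}, who
score a point by its half-mass radius, the radius at which a ball around it
first captures a majority of the data. They show that contamination of small
mass $\eta$ moves the population region by at most $K\eta$ in
symmetric-difference probability \citep[Theorem~5.4]{cjm}. Their constant
comes from two regularity assumptions on the clean law. For the conformal
region itself there is an additive remainder, and the contaminated law must
be regular as well \citep[Remark~6.9]{cjm}. No bound on the volume is given.
It is natural to ask whether stability can be as distribution-free as
coverage, and at what cost in volume.

Assumption-free stability has been considered in learning theory. Discarding
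all but $d/\varepsilon^2$ observations gives $K$ of order $d/\varepsilon^2$.
In classification, if the change must be small at every test point, the
optimal constant is of order $d/\varepsilon$ up to logarithms
\citep{dworkfeldman,dagan}. Bagging with bags of size $m$ gives a constant of
order $\sqrt m$ for the deletion of an \emph{average} training point
\citep{soloff}, which does not control the insertion of an arbitrary outlier.
In parametric models, smooth estimators of $d$ parameters have standardised
gross-error sensitivity at least $\sqrt d$ \citep{hampel}; see also
\citep{hesimpson}.

In this work we consider three requirements on a valid region, each for all
laws: a volume no larger than the best in a given class, a stability constant
free of the dimension, and a stability bound without remainder. For Euclidean
balls, any two can be met, but the three together require exponentially many
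observations.

\paragraph{Our contribution.}
All our regions are randomised through one uniform variable and have coverage
exactly $1-\alpha$.
\begin{itemize}
\item We show that drawing the mass level at random makes the half-mass region
stable, with $K=10$, for every law on every metric space. In $\R^d$ its volume
is within $2^d$ of that of the best ball (Proposition~\ref{prop:half}).

\item For every class of VC dimension $d$, we obtain a region with no loss in
volume and with $K=C\sqrt{d+\log(2/\varepsilon)}/\varepsilon$, the square root
of the sample size it needs (Theorem~\ref{thm:main}). The proof rests on a
reciprocity between the outlier and the test point (Lemma~\ref{lem:recip}).

\item For Euclidean balls, we replace the half-mass radius by a balanced
nearest-neighbour radius. This gives $K=14$ and lowers the volume factor from
$2^d$ to $\exp(O(\sqrt{d\log d}))$ (Theorem~\ref{thm:balls}).

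\item For every VC class and every $\zeta>0$, we obtain a region with no loss
in volume that moves by at most $C\eta/\varepsilon+\zeta$, from a number of
observations linear in $d$ (Theorem~\ref{thm:remainder}).

\item We prove lower bounds for regions of arbitrary shape. A $K$-stable region
within a factor $L$ of the best ball satisfies
$(K+1)(4+\log L)\gtrsim\sqrt{d/\log(nd)}$ (Theorem~\ref{thm:lower-balls}), and
the factor $1/\varepsilon$ in Theorem~\ref{thm:main} is needed
(Theorem~\ref{thm:lower-caps}).
\end{itemize}

Theorems~\ref{thm:main} and~\ref{thm:balls} are therefore optimal up to
logarithmic factors. They give the two ends of the trade-off between $K$ and
$L$; we do not know whether the lower bound is attained in between. As in
\citep{cjm}, the outliers are arbitrary but independent of the clean data. We
make no claim of computational efficiency for general classes.

\paragraph{Organization.}
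Section~\ref{sec:conf} states the requirements and a calibration lemma.
Sections~\ref{sec:half}--\ref{sec:remainder} contain the four constructions,
in the order above. Section~\ref{sec:lower} proves the lower bounds, and
Appendix~\ref{app} recalls the concentration inequalities we use.

\section{Conformal inference}\label{sec:conf}

Let $(\X,\nu)$ be a $\sigma$-finite measure space; we call $\nu(A)$ the volume
of $A$. Let $\HH$ be a class of measurable sets, and put
$V_P(u):=\inf\{\nu(H):H\in\HH,\ P(H)\ge u\}$, with $\inf\emptyset=\infty$.
Throughout, $0<\varepsilon\le\alpha<1$, $\clip{x}:=\min\{1,\max\{0,x\}\}$, and
$C,c$ are positive universal constants. As is customary, suprema and
selections over $\HH$ are taken to be measurable.

A \emph{procedure} maps the sample and an independent uniform variable
$U\in[0,1]$ to a region $\Gamma(\aleph_n,U)$. Given laws $P,Q$ and
$\eta\in[0,1]$, let $X_1,\dots,X_n,X$ be i.i.d.\ with law $P$. Form
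$\aleph_n'$ by replacing each $X_i$, independently with probability $\eta$, by
a draw from $Q$. Then $\aleph_n'$ is a sample from
$P_\eta:=(1-\eta)P+\eta Q$. We write $k$ for the number of replacements, so
that $\E k=\eta n$, and set
\[
\Delta(P,Q,\eta):=\PP\big(X\in\Gamma(\aleph_n,U)\,\triangle\,
\Gamma(\aleph_n',U)\big).
\]

\begin{definition}
A procedure is
\begin{itemize}
\item \emph{valid} if $\PP(X_{n+1}\in\Gamma(\aleph_n,U))\ge1-\alpha$ for all
exchangeable $X_1,\dots,X_{n+1}$, and \emph{exact} if equality always holds;
\item \emph{$K$-stable} if $\Delta(P,Q,\eta)\le K\eta$ for all $P$, $Q$ and
$\eta$;
\item \emph{$(L,\varepsilon,\delta)$-efficient} if, for every $P$, with
probability at least $1-\delta$ over $\aleph_n\sim P^n$,
\[
\int_0^1\nu(\Gamma(\aleph_n,u))\,du\le L\,V_P(1-\alpha+\varepsilon).
\]
\end{itemize}
\end{definition}

Efficiency also bounds the volume for contaminated samples, because
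$V_{P_\eta}(u)\le V_P(u/(1-\eta))$.

We calibrate all our regions by a transductive form of conformal risk control
\citep{crc}. Fix $N\le n+1$ and a candidate point $z$. Let $Y_1,\dots,Y_{N-1}$
be the last $N-1$ observations and let $Y_N:=z$. An \emph{inclusion path} is a
family $\pi(t)\in[0,1]^N$, $t\in\R$, computed from $(\aleph_n,z)$, whose
coordinates are permuted along with $Y_1,\dots,Y_N$. We require that $\pi(t)$
be nondecreasing in $t$, that it tend to $0$ as $t\to-\infty$, and that
$\sum_i\pi_i(t)\ge(1-\alpha)N$ for large $t$.

Complete the path by the segments from $\pi(t-)$ to $\pi(t)$ and from $\pi(t)$
to $\pi(t+)$. The completed path is totally ordered, and it contains exactly
one vector $\hat\pi=\hat\pi(z)$ whose coordinates add up to $(1-\alpha)N$. The
region is
\begin{equation}\label{eq:region}
\Gamma(\aleph_n,U):=\{z:\hat\pi_N(z)>U\}.
\end{equation}
Its mean volume over $U$ is $\int\hat\pi_N\,d\nu$.

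\begin{lem}\label{lem:cal}
\begin{enumerate}[(i)]
\item The procedure \eqref{eq:region} is exact.
\item If $\sum_i\pi_i(t)\ge(1-\alpha)N$, then $\hat\pi\le\pi(t)$.
\item For two paths $\pi,\pi'$ and any $I\subset\{1,\dots,N\}$,
\[
\sum_{i\in I}|\hat\pi_i-\hat\pi_i'|\le
2\sup_t\sum_{i\in I}|\pi_i(t)-\pi_i'(t)|+N-|I|.
\]
\item Let $\hat\pi,\hat\pi'$ be computed from $(\aleph_n,X)$ and
$(\aleph_n',X)$, and let $I\ni N$ be the set of $i$ for which $Y_i$ was not
replaced. Then
$\Delta(P,Q,\eta)=\E\big[|I|^{-1}\sum_{i\in I}|\hat\pi_i-\hat\pi_i'|\big]$.
\end{enumerate}
\end{lem}

\begin{proof}
By exchangeability the $\hat\pi_i$ have equal expectations, which gives (i).
Part (ii) holds because the two vectors are comparable.

For (iii), call the supremum $S$. Let $\tilde\pi$ be the point of the
completed path $\pi'$ with the same $t$ and the same interpolation weights as
$\hat\pi$. Then $\sum_I|\hat\pi_i-\tilde\pi_i|\le S$. Since $\tilde\pi$ and
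$\hat\pi'$ are comparable, and $\hat\pi$ and $\hat\pi'$ have the same total,
\[
\sum_I|\tilde\pi_i-\hat\pi_i'|=\Big|\sum_I(\tilde\pi_i-\hat\pi_i')\Big|
\le S+\Big|\sum_I(\hat\pi_i-\hat\pi_i')\Big|\le S+N-|I|.
\]

For (iv), note that $\Delta=\E|\hat\pi_N-\hat\pi_N'|$. Given $I$ and all the
other entries of both samples, the variables $(Y_i)_{i\in I}$ are i.i.d., so
the index $N$ may be replaced by the average over $I$.
\end{proof}

\section{The randomised half-mass radius}\label{sec:half}

Let $\X$ be a metric space with closed balls $B(x,\beta)$. Take $N=n+1$, let
$P^{(i)}$ be the empirical measure of $(Y_j)_{j\ne i}$, and put
\begin{equation}\label{eq:half}
\pi_i(\beta):=\clip{4P^{(i)}(B(Y_i,\beta))-2}.
\end{equation}
This is the probability that the mass radius of $Y_i$ is at most $\beta$, when
the mass level is drawn uniformly from $(1/2,3/4)$ instead of being fixed at
$1/2$.

\begin{prop}\label{prop:half}
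The procedure defined by \eqref{eq:half} is exact and $10$-stable. If a ball
of radius $R$ contains at least $\max\{(1-\alpha)(n+1),\,3n/4+1\}$
observations, the region has diameter at most $4R$. In $\R^d$ its volume is
then at most $2^d$ times that of the ball.
\end{prop}

\begin{proof}
For $i\in I$, replacing $k$ points changes $\pi_i(\beta)$ by at most $4k/n$.
By Lemma~\ref{lem:cal}(iii), the average in (iv) is at most
$\min\{1,\,8k/n+k/(n+1-k)\}\le10k/n$.

Every observation in the given ball has $\pi_i(2R)=1$. By
Lemma~\ref{lem:cal}(ii), each point of the region is then within $2R$ of more
than half of the sample. Two such majorities meet, which bounds the diameter.
The last claim is the isodiametric inequality.
\end{proof}

\begin{rem}
The original half-mass region is not $K$-stable for any $K$ independent of $n$.
Let $\alpha<1/2$, $P=(1-\alpha)\delta_a+\alpha\delta_b$, $Q=\delta_b$ and
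$\eta=n^{-1/4}$. As long as $a$ holds a clear majority, the $p$-value of $b$ is
its frequency in the augmented sample. This exceeds $\alpha$ with probability
tending to $1/2$ for clean data and to $1$ for contaminated data, so
$\Delta\to\alpha/2$.
\end{rem}

\section{The exclusion score}\label{sec:main}

In this section $\HH$ is nonempty and has VC dimension at most $d$, where
$d\ge1$. Our only other assumption also concerns the class. It holds, for
instance, for closed balls and for closed spherical caps, degenerate ones
included.

\begin{assumption}\label{A}
A finite set that is contained in some member of $\HH$ is contained in one of
least volume.
\end{assumption}

\subsection{Reciprocity}

Let $0<p\le1/4$, and let $\xi_1,\dots,\xi_N$ be independent weights equal to
$1$, $0$ and $-1$ with probabilities $2p$, $1-3p$ and $p$. For points
$Y_1,\dots,Y_N$ and a bounded function $A:\HH\to\R$, define
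\[
\Phi_A(\xi):=\sup_{H\in\HH}\Big\{A(H)+\sum_{i=1}^N\xi_i\one_H(Y_i)\Big\},
\qquad
s_i(A):=\E_\xi[\Phi_A\mid\xi_i=0]-\E_\xi[\Phi_A\mid\xi_i=-1].
\]
We call $s_i(A)\in[0,1]$ the \emph{exclusion score}. It is the expected loss
in optimal value when covering $Y_i$ is charged one unit, so it is large when
all nearly optimal sets contain $Y_i$.

\begin{lem}\label{lem:recip}
For all points and all bounded $A,A'$,
\[
\sum_{i=1}^N\big(s_i(A)-s_i(A')\big)^2\le\frac2p\,\|A-A'\|_\infty^2 .
\]
\end{lem}

\begin{proof}
Let $G:=\Phi_A-\Phi_{A'}$, so that $|G|\le\|A-A'\|_\infty$, and let
$G_i(\xi_i):=\E[G\mid\xi_i]-\E G$. Exchanging the two differences gives
$s_i(A)-s_i(A')=G_i(0)-G_i(-1)$. The values $0$ and $-1$ both have probability
at least $p$, so $\E G_i^2\ge\frac p2(G_i(0)-G_i(-1))^2$. The $G_i$ are the
projections of $G$ on mutually orthogonal subspaces of $L^2$, and therefore
$\sum_i\E G_i^2\le\E G^2$.
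\end{proof}

Thus the influence of an outlier on a test point equals the influence of the
test point on the value $G$ of the outlier. The latter is small on average
over the test point, however the outlier is placed. The orthogonality step is
the mechanism behind the stability of bagging in \citep{soloff}, and
predicting with the gradient of a randomly smoothed maximum is familiar from
online learning \citep{abernethy}.

\subsection{The penalty}

Let $P_1$ be the empirical measure of the first $\ell:=\lceil n/2\rceil$
observations. Take $N:=n-\ell+1\ge n/2$ and $\tau:=1-\alpha+\varepsilon/2$.
For $H\in\HH$ let $g_\le(H)$ be the supremum of $P_1(H')$ over the $H'\in\HH$
with $\nu(H')\le\nu(H)$. Define $g_<(H)$ in the same way with strict
inequality and $\sup\emptyset=0$, and put
\[
\pen(H):=(g_\le(H)-\tau)_++(g_<(H)-\tau)_+ .
\]
Replacing one observation changes $\pen$ by at most $2/\ell$, uniformly in
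$H$. The next lemma shows that this penalty selects the right volume.

\begin{lem}\label{lem:pen}
For every $H\in\HH$ we have $P_1(H)-\pen(H)\le\tau-(g_<(H)-\tau)_+$. Under
Assumption~\ref{A}, if some member of $\HH$ has $P_1$-mass at least $\tau$,
then $\max_H\{P_1(H)-\pen(H)\}=\tau$.
\end{lem}

\begin{proof}
The inequality follows from $P_1(H)\le g_\le(H)$. The sample has finitely many
subsets, so the infimum $V_{P_1}(\tau)$ is attained. Let $H^*$ maximise $P_1$
among the sets of volume at most $V_{P_1}(\tau)$. Then
$g_\le(H^*)=P_1(H^*)\ge\tau>g_<(H^*)$, and so $P_1(H^*)-\pen(H^*)=\tau$.
\end{proof}

\subsection{Stability and volume}

Let $m:=\lceil C_0(d+\log(2/\varepsilon))/\varepsilon^2\rceil$, with $C_0$ a
large universal constant, and let $p:=m/N$. Our procedure uses the path
\begin{equation}\label{eq:main}
\pi_i(t):=\clip{s_i+t},\qquad s_i:=s_i(-m\pen).
\end{equation}

\begin{thm}\label{thm:main}
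Let Assumption~\ref{A} hold, let $\delta\in(0,1)$, and suppose that
$n\ge C(d+\log(2/(\varepsilon\delta)))/\varepsilon^2$. Then the procedure
defined by \eqref{eq:main} is exact, $(1,\varepsilon,\delta)$-efficient and
$K$-stable, with
\[
K=40\sqrt m\le C\,\frac{\sqrt{d+\log(2/\varepsilon)}}{\varepsilon}.
\]
\end{thm}

\begin{proof}
We take $C$ so large that $n\ge8m$, and hence $p\le1/4$. Exactness is
Lemma~\ref{lem:cal}(i).

\emph{Stability.} Suppose that $k_1$ of the first $\ell$ observations and $k_2$
of the others are replaced. Use the same weights for both samples, condition
on $(\xi_j)_{j\notin I}$, and apply Lemma~\ref{lem:recip} to the points
$(Y_i)_{i\in I}$ with
\[
A(H)=-m\pen(H)+\sum_{j\notin I}\xi_j\one_H(Y_j),\qquad
A'(H)=-m\pen'(H)+\sum_{j\notin I}\xi_j\one_H(Y_j').
\]
We have $\E_\xi\|A-A'\|_\infty\le2mk_1/\ell+3pk_2\le6mk/n$. By the
Cauchy--Schwarz inequality, and after removing the conditioning,
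\[
\sum_{i\in I}|s_i-s_i'|\le\sqrt{\frac{2N}p}\cdot\frac{6mk}n
\le9N\sqrt m\,\frac kn .
\]
If $k\le n/4$ then $|I|\ge N/2\ge n/4$, and Lemma~\ref{lem:cal}(iii) bounds
the average in (iv) by $36\sqrt m\,k/n+4k/n\le40\sqrt m\,k/n$. For $k>n/4$
this bound is trivial. Taking expectations gives $\Delta\le40\sqrt m\,\eta$.

\emph{The optimal sets.} Put $\gamma:=\varepsilon/20$, so that
$\tau=1-\alpha+10\gamma$. Let $V:=V_P(1-\alpha+\varepsilon)$, which we may
assume finite. By Lemma~\ref{lem:vc}(a), with probability at least $1-\delta$,
\[
|P_1(H)-P(H)|\le\gamma,\qquad
\Big|\frac1N\sum_{i<N}\one_H(Y_i)-P(H)\Big|\le\frac\gamma2
\qquad\text{for all }H\in\HH .
\]
Fix such a sample. Apply Lemma~\ref{lem:vc}(b) to the indicators of
$\{\xi_i=1\}$ and of $\{\xi_i=-1\}$. By the choice of $m$, there is an event
$\mathcal G$, determined by $\xi_1,\dots,\xi_{N-1}$ and of probability at least
$1-\gamma$, on which, for all $H\in\HH$,
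\begin{equation}\label{eq:G}
\Big|\frac1m\sum_{i<N}\xi_i\one_H(Y_i)-P(H)\Big|\le\gamma,\qquad
\frac1m\,\#\{i<N:\xi_i=-1,\ Y_i\in H\}\ge P(H)-\gamma .
\end{equation}
The objective defining $\Phi:=\Phi_{-m\pen}$ takes finitely many values, so it
has a maximiser $\hat H(\xi)$. Since $1/m\le\gamma$, on $\mathcal G$ this
objective divided by $m$ is uniformly within $3\gamma$ of $P_1-\pen$, whatever
$z$ and $\xi_N$ are. Lemma~\ref{lem:pen} gives
$P_1(\hat H)-\pen(\hat H)\ge\tau-6\gamma$, and hence
$P_1(\hat H)\ge\tau-6\gamma$ and $g_<(\hat H)\le\tau+6\gamma$. Every $H$ with
$P(H)\ge1-\alpha+\varepsilon$ has $P_1(H)\ge\tau+9\gamma$, so its volume
cannot be smaller than that of $\hat H$. Thus
\begin{equation}\label{eq:Hhat}
P(\hat H)\ge\tau-7\gamma\quad\text{and}\quad\nu(\hat H)\le V
\qquad\text{on }\mathcal G .
\end{equation}

\emph{The calibration.} Changing $\xi_i$ from $-1$ to $0$ increases $\Phi$ by
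at least $\one_{\hat H(\xi)}(Y_i)$. Therefore
$p\,s_i\ge\PP_\xi(\xi_i=-1,\ Y_i\in\hat H)$. Summing over $i$ and using
\eqref{eq:G} and \eqref{eq:Hhat},
\[
\frac1N\sum_{i=1}^Ns_i\ge(1-\gamma)(\tau-8\gamma)\ge1-\alpha+\gamma .
\]
Lemma~\ref{lem:cal}(ii) with $t=-\gamma$ now gives
$\hat\pi_N(z)\le(s_N(z)-\gamma)_+$ for every $z$.

\emph{The volume.} Let $\hat H_0$ be a maximiser when $\xi_N=0$; it can be
chosen without reference to $z$. Changing $\xi_N$ from $0$ to $-1$ lowers
$\Phi$ by at most $\one_{\hat H_0}(z)$. Hence
$s_N(z)\le\gamma+\PP_\xi(\mathcal G,\ z\in\hat H_0)$, and by \eqref{eq:Hhat}
\[
\int\hat\pi_N\,d\nu\le\E_\xi\big[\one_{\mathcal G}\,\nu(\hat H_0)\big]\le V.
\qedhere
\]
\end{proof}

\begin{rem}
The negative weights are what keeps the region small. Lemma~\ref{lem:recip} has
an analogue for the gain from giving $z$ a positive weight, but that score
describes the union of all nearly optimal sets, whose volume may be infinite.
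\end{rem}

\section{The balanced radius}\label{sec:balls}

Let now $\X=\R^d$ with Lebesgue measure, let $\HH$ be the class of closed
balls, and take $N=n+1$. For the moment fix $\lambda>0$; it only serves to
handle repeated points. Given radii $r_1,\dots,r_N>0$, define edge weights and
degrees by
\[
w_{ij}:=\Big(1-\frac{\|Y_i-Y_j\|^2+\lambda}{2r_ir_j}\Big)_+,\qquad
D_i:=\sum_{j\ne i}w_{ij}.
\]

\begin{definition}
The radii are \emph{balanced at level $\rho>0$} if, for each $i$, we have
$r_i\le\rho$ and $D_i\le3$, with equality in at least one of the two.
\end{definition}

Balanced radii exist. Put $a_i=\log r_i$, and let $\Psi_{ij}\ge0$ be the
primitive of $w_{ij}$, as a function of $a_i+a_j$, that vanishes at $-\infty$.
The function $\sum_{i<j}\Psi_{ij}(a_i+a_j)-3\sum_ia_i$ is convex and coercive
on $\{\max_ia_i\le\log\rho\}$, and its optimality conditions are those of the
definition. The construction is related to locally scaled affinities
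\citep{zelnik} and to doubly stochastic normalisation \citep{landa}. For the
Lipschitz stability of matchings, see \citep{kumabe}.

\subsection{Comparison of degrees}

\begin{lem}\label{lem:compare}
Let $r$ and $r'$ be balanced at levels $\rho$ and $\rho'$, for two
configurations that agree on the index set $I$.
\begin{enumerate}[(i)]
\item If $\rho=\rho'$, then $\sum_{i\in I}|D_i-D_i'|\le6(N-|I|)$. In
particular, the degrees are determined by the points and the level.
\item If the configurations coincide and $\rho<\rho'$, then $D_i\le D_i'$ for
all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b_i:=\log(r_i'/r_i)$. Call $\sigma\in[-1,1]^I$ \emph{admissible} if
$(\sigma_i+\sigma_j)(b_i+b_j)\ge0$ for all $i,j\in I$. For $i,j\in I$, the
weight is the same nondecreasing function of the product of the radii in both
configurations. Hence $(\sigma_i+\sigma_j)(w_{ij}-w_{ij}')\le0$ for admissible
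$\sigma$, and
\begin{equation}\label{eq:sign}
\sum_{i\in I}\sigma_i(D_i-D_i')\le\sum_{j\notin I}\sum_{i\in I}|w_{ij}-w_{ij}'|
\le6(N-|I|).
\end{equation}

(i) If $b_i>0$ then $r_i<\rho$, so $D_i=3\ge D_i'$. Likewise $D_i'\ge D_i$ if
$b_i<0$. Take $\sigma_i=\operatorname{sign}b_i$ when $b_i\ne0$, and
$\sigma_i=\operatorname{sign}(D_i-D_i')$ otherwise. This vector is admissible,
and the left side of \eqref{eq:sign} equals $\sum_I|D_i-D_i'|$.

(ii) Let $h:=\log(\rho'/\rho)>0$ and $S:=\{i:D_i'<D_i\}$. For $i\in S$ we have
$r_i'=\rho'$, so $b_i\ge h$. Put $\sigma_i=1$ if $i\in S$ or $b_i>h$, put
$\sigma_i=-1$ if $b_i<-h$, and put $\sigma_i=0$ otherwise. If $b_i+b_j>0$ and
$\sigma_j=-1$, then $\sigma_i=1$. If $b_i+b_j<0$ and $\sigma_i=1$, then
$\sigma_j=-1$. So $\sigma$ is admissible. Moreover $b_i>h$ forces $D_i=3$, and
$b_i<-h$ forces $D_i'=3$. Every term on the left of \eqref{eq:sign} is thus
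nonnegative, and those with $i\in S$ are positive. The right side is zero, so
$S$ is empty.
\end{proof}

\subsection{Geometry of the region}

For $\rho>0$ define
\[
E_\rho:=\bigcup_{j=1}^n\Big(\operatorname{conv}\big(\aleph_n\cap
B(X_j,2\sqrt2\rho)\big)+B(0,\rho)\Big).
\]

\begin{lem}\label{lem:geom}
Let the radii be balanced at level $\rho$.
\begin{enumerate}[(i)]
\item If a ball of radius $R$ contains $a$ of the points with $D_i<3$, then
$a\big(1-(R^2+\lambda/2)/\rho^2\big)\le4$.
\item If $D_N>2$, then $z\in E_\rho$.
\item $\nu(E_\rho)\le n\exp(4\sqrt{d\log n})\,\nu(B(0,\rho))$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) These points have $r_i=\rho$. The sum of their squared distances over
ordered pairs is at most $2a^2R^2$. Adding their degrees gives
$3a\ge a(a-1)-a^2(R^2+\lambda/2)/\rho^2$.

(ii) Let $S:=\{j<N:w_{Nj}>0\}$ and $a:=|S|\ge3$. Put
\[
W:=\sum_{j\in S}\frac1{r_j},\qquad h:=\frac aW\le\rho,\qquad
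\mu:=\frac1W\sum_{j\in S}\frac{Y_j}{r_j}.
\]
The definition of the weights and the bounds $D_i\le3$ give
\[
\sum_{j\in S}\frac{\|z-Y_j\|^2+\lambda}{r_j}=2r_N(a-D_N)\le2\rho(a-2),\qquad
\sum_{i,j\in S}\frac{\|Y_i-Y_j\|^2+\lambda}{r_ir_j}\ge2a(a-4).
\]
By the decomposition of the second moment about the weighted mean $\mu$,
\begin{align*}
\|z-\mu\|^2&=\frac1W\sum_{j\in S}\frac{\|z-Y_j\|^2}{r_j}
-\frac1{2W^2}\sum_{i,j\in S}\frac{\|Y_i-Y_j\|^2}{r_ir_j}\\
&\le2\rho h\Big(1-\frac2a\Big)-h^2\Big(1-\frac4a\Big)
=\rho^2-(\rho-h)^2-\frac{4h(\rho-h)}a\le\rho^2 .
\end{align*}
The points $Y_j$, $j\in S$, are within $\sqrt2\rho$ of $z$, and so within
$2\sqrt2\rho$ of one another. Their convex hull contains $\mu$, which proves
that $z\in E_\rho$.

(iii) By Lemma~\ref{lem:sphere}, the support function of each convex hull has
mean at most $2\sqrt2\rho\sqrt{2\log n/d}$ over the unit sphere. Urysohn's
inequality states that, among convex bodies of given mean width, the ball has
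the largest volume \citep{agm}. Each of the $n$ pieces of $E_\rho$ therefore
has volume at most $(1+4\sqrt{\log n/d})^d\,\nu(B(0,\rho))$.
\end{proof}

Suppose that $\alpha N\ge4$, and put $\pi_i:=(D_i-2)_+$, as a function of
$t=\log\rho$. This is an inclusion path. It is nondecreasing by
Lemma~\ref{lem:compare} and it vanishes for small $\rho$. For large $\rho$, at
most four coordinates differ from $1$, by Lemma~\ref{lem:geom}(i). The
calibrated vector $\hat\pi^\lambda$ is a bounded semialgebraic function of
$\lambda$, by the Tarski--Seidenberg theorem, so it has a limit $\hat\pi$ as
$\lambda\downarrow0$ \citep{bcr}. The \emph{balanced procedure} is
\eqref{eq:region} with this limit. It uses only $\alpha$ and the pairwise
distances.

\begin{thm}\label{thm:balls}
Let $n\ge32/\varepsilon$. In every dimension, the balanced procedure is exact
and $14$-stable. For every $P$, with probability at least
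$1-e^{-n\varepsilon^2/2}$, and for all values of $U$,
\[
\nu(\Gamma(\aleph_n,U))\le n\exp\Big(4\sqrt{d\log n}
+\frac{16d}{\varepsilon n}\Big)\,V_P(1-\alpha+\varepsilon).
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:compare}(i) and~\ref{lem:cal}(iii) give
$\sum_I|\hat\pi_i-\hat\pi_i'|\le13k$ for each $\lambda$. The average in
Lemma~\ref{lem:cal}(iv) is then at most $\min\{1,13k/(n+1-k)\}\le14k/n$.
Stability and exactness pass to the limit $\lambda\downarrow0$ by bounded
convergence.

We may assume that $V_P(1-\alpha+\varepsilon)$ is finite. By compactness it is
attained by a ball, of radius $R$ say. By Hoeffding's inequality, with the
stated probability this ball contains at least $(1-\alpha+\varepsilon/2)n$
observations. Choose
\[
\rho^2:=\frac{R^2+\lambda/2}{1-16/(\varepsilon n)} .
\]
By Lemma~\ref{lem:geom}(i), at most $\varepsilon n/4$ of those observations
have $D_i<3$, whatever $z$ is. So at level $\rho$ we have
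$\sum_i\pi_i\ge(1-\alpha+\varepsilon/4)n\ge(1-\alpha)N$. By
Lemmas~\ref{lem:cal}(ii) and~\ref{lem:geom}(ii), $\hat\pi^\lambda_N$ vanishes
outside $E_\rho$. The sets $E_\rho$ decrease as $\lambda\downarrow0$, so the
limit $\hat\pi_N$ vanishes outside each of them. Conclude with
Lemma~\ref{lem:geom}(iii) and the inequality $(1-x)^{-d/2}\le e^{xd}$, valid
for $0\le x\le1/2$.
\end{proof}

\begin{rem}\label{rem:n0}
Discarding observations affects neither exactness nor stability. Keeping
$\lceil32\sqrt d/\varepsilon+2\log(1/\delta)/\varepsilon^2\rceil$ of them gives
$(L,\varepsilon,\delta)$-efficiency with $\log L=O(\sqrt{d\log d})$, for fixed
$\varepsilon$ and $\delta$. A factor $\exp(d^{1/2+o(1)})$ was obtained in
\citep{gao} by a polynomial-time algorithm that outputs an ellipsoid, from
order $d^2$ observations and with no claim of stability.
\end{rem}

\section{Stability up to a remainder}\label{sec:remainder}

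We return to the setting of Section~\ref{sec:main}. Put
$\gamma:=\varepsilon/6$ and $\phi(x):=x-\gamma x^2/2$, and write $P\phi(f)$
for $\int\phi(f)\,dP$. We first treat a finite partition.

\begin{lem}\label{lem:finite}
Let $\eta\le1/2$ and $v,v'\in[0,\infty]$. Among the $[0,1]$-valued functions
that are constant on the cells of a finite partition, let $g$ maximise
$P\phi(g)$ subject to $\int g\,d\nu\le v$, and let $g'$ maximise
$P_\eta\phi(g')$ subject to $\int g'\,d\nu\le v'$. Then
\[
\int|g-g'|\,dP\le\frac{8\eta}\gamma+2\,|P\phi(g)-P_\eta\phi(g')| .
\]
\end{lem}

\begin{proof}
Regard the measures as vectors indexed by the cells. Let $\mathcal K$ consist
of the vectors $\lambda\nu$ with $0<\lambda<\infty$, their limits as
$\lambda\to0$ and $\lambda\to\infty$, and the zero vector. This family is
totally ordered and invariant under positive scaling. Let
$\psi(x):=\clip{(1-x)/\gamma}$. By Lagrange duality there are
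$\kappa,\kappa'\in\mathcal K$ such that $g=\psi(\kappa/P)$ and
$g'=\psi(\kappa'/P_\eta)$ on the cells of positive $P$-mass.

Put $q:=(1-\eta)P/P_\eta\le1$ and $\tilde g:=\psi((1-\eta)\kappa/P_\eta)$.
Since $0\le\psi(qx)-\psi(x)\le(1-q)/\gamma$ and $P\le2P_\eta$,
\[
\int|\tilde g-g|\,dP\le\frac2\gamma\int(1-q)\,dP_\eta=\frac{2\eta}\gamma .
\]
The functions $\tilde g$ and $g'$ are comparable, and $1/2\le\phi'\le1$ on
$[0,1]$. Hence
\[
\int|\tilde g-g'|\,dP\le2\,|P\phi(\tilde g)-P\phi(g')|
\le2\Big(\frac{2\eta}\gamma+\eta+|P\phi(g)-P_\eta\phi(g')|\Big).
\]
Adding the two bounds proves the lemma.
\end{proof}

We reduce a VC class to this case by averaging over levels of complexity. The
argument is an energy increment, as in the strong regularity lemma
\citep{afks}.

\begin{thm}\label{thm:remainder}
Let Assumption~\ref{A} hold and let $\zeta\in(0,1)$. There is a constant
$M(\varepsilon,\zeta)$ such that, for $n\ge M(\varepsilon,\zeta)\,d$, some
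exact and $(1,\varepsilon,\zeta)$-efficient procedure satisfies
\[
\Delta(P,Q,\eta)\le\frac{C\eta}\varepsilon+\zeta
\qquad\text{for all }P,\ Q\text{ and }\eta .
\]
\end{thm}

\begin{proof}
Split the sample as in Section~\ref{sec:main}. Fix a large integer $J$ and a
small $\zeta_0\in(0,\gamma/4]$, both depending only on $\varepsilon$ and
$\zeta$. Let $\FF_j$ be the class of $[0,1]$-valued functions that are
constant on the cells of a partition generated by at most $2^j$ members of
$\HH$. For $0\le j<J$ and $u\in[1-\alpha+4\gamma,\,1-\alpha+5\gamma]$, let
$f_{j,u}\in\FF_j$ maximise $P_1\phi(f)$ up to $\zeta_0$, subject to
$\int f\,d\nu\le V_{P_1}(u)$. Let $s$ be the average of $f_{j,u}$ over uniform
$j$ and $u$, and use the path $\pi_i(t):=\clip{s(Y_i)+t}$.

A partition defining a member of $\FF_J$ has at most $2^{2^J}$ cells. These
belong to a class of VC dimension at most $C_Jd$, where $C_J$ depends only on
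$J$. By Lemma~\ref{lem:vc}(a), if $M(\varepsilon,\zeta)$ is large, the first
blocks of both samples estimate the means of all $f\in\FF_J$ within $\zeta_0$,
except with probability $\zeta_0$. We work on this event. Note that
$\phi(f)\in\FF_J$ whenever $f\in\FF_J$.

\emph{Efficiency.} The indicator of some set of $P_1$-mass at least $u$ is
feasible; when $V_{P_1}(u)=\infty$, take the set $\X$. So
$\int f_{j,u}\,dP\ge u-\gamma/2-2\zeta_0\ge1-\alpha+3\gamma$. By Hoeffding's
inequality, $\sum_{i<N}s(Y_i)\ge(1-\alpha)N$ except with probability $\zeta_0$.
In that case $\hat\pi_N\le s$. Finally,
$\int s\,d\nu\le V_{P_1}(1-\alpha+5\gamma)\le V_P(1-\alpha+\varepsilon)$.

\emph{Stability.} We may assume $\eta\le1/2$. Fix $j$ and $u$. Let $f,f'$ be
the functions selected from the two samples, and let $v,v'$ be the two volume
bounds. Define
\[
T_j(P,v):=\sup\Big\{P\phi(f):f\in\FF_j,\ \int f\,d\nu\le v\Big\},\qquad
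e:=T_{j+1}(P,v)-T_j(P,v)+3\zeta_0,
\]
and define $e'$ in the same way from $(P_\eta,v')$. Since $v$ and $v'$ do not
depend on $j$, the averages of $e$ and $e'$ over $j$ telescope, and each is at
most $1/J+3\zeta_0$.

Take the partition generated by the sets defining $f$ and $f'$, of which there
are at most $2^{j+1}$, and let $g,g'$ be as in Lemma~\ref{lem:finite}. Then
\[
T_j(P,v)-3\zeta_0\le P\phi(f)\le P\phi(g)\le T_{j+1}(P,v),
\]
and similarly for $f'$ and $g'$. By strong concavity,
$\frac\gamma2\int(f-g)^2dP\le e$ and $\frac\gamma2\int(f'-g')^2dP_\eta\le e'$.
Also $|T_j(P_\eta,v')-T_j(P,v')|\le\eta$. Lemma~\ref{lem:finite} now gives
\begin{equation}\label{eq:ff}
\int|f-f'|\,dP\le\frac{10\eta}\gamma+C\sqrt{\frac{e+e'}\gamma}
+2\,|T_j(P,v)-T_j(P,v')| .
\end{equation}

The two empirical measures differ by at most $h:=\eta+2\zeta_0$ on $\HH$, so
$V_{P_1}(u-h)\le v'\le V_{P_1}(u+h)$. The function
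$u\mapsto T_j(P,V_{P_1}(u))$ is nondecreasing on $\R$, with values in $[0,1]$.
Hence the last term of \eqref{eq:ff} has average at most $4h/\gamma$ over $u$.
For suitable $J$ and $\zeta_0$ we obtain
$\E\int|s-s'|\,dP\le14\eta/\gamma+\zeta/2$, the exceptional event included.
Since $\min\{1,(N-|I|)/|I|\}\le2(N-|I|)/N$, parts (iii) and (iv) of
Lemma~\ref{lem:cal} give $\Delta\le2\,\E\int|s-s'|\,dP+2\eta$, which completes
the proof.
\end{proof}

The constant $M(\varepsilon,\zeta)$ given by this proof is doubly exponential
in $1/(\varepsilon\zeta^2)$.

\section{Lower bounds}\label{sec:lower}

We now consider arbitrary procedures, and assume $\alpha\le1/3$ and $d\ge2$.
For $\aleph_n\sim P^n$ define
\[
f_P(x):=\PP(x\in\Gamma(\aleph_n,U)),\qquad
J_P(x,y):=\sum_{i=1}^n\big\{\PP(x\in\Gamma(\aleph_n,U)\mid X_i=y)-f_P(x)\big\},
\]
where conditioning means substituting $y$ for $X_i$. Put
$t_*:=\sqrt{2\log(2nd)/d}$.

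\begin{lem}\label{lem:infl}
Let the procedure be $K$-stable, and let $\omega(X)$ be uniform on $S^{d-1}$
when $X\sim P$. Then, for all $y$ and all $e\in\R^d$ with $\|e\|\le1$,
\[
\int|J_P(x,y)|\,|\langle\omega(x),e\rangle|\,P(dx)\le(K+1)\,t_* .
\]
\end{lem}

\begin{proof}
Take $Q=\delta_y$. Then $f_{P_\eta}(x)$ is a polynomial in $\eta$ with
derivative $J_P(x,y)$ at zero, and $\int|f_{P_\eta}-f_P|\,dP\le\Delta\le K\eta$.
By Fatou's lemma, $\int|J_P(x,y)|\,P(dx)\le K$. The set where
$|\langle\omega,e\rangle|\le t_*$ thus contributes at most $Kt_*$. Its
complement has probability at most $1/(nd)$, by Lemma~\ref{lem:sphere}. Since
$|J_P|\le n$, the complement contributes at most $1/d\le t_*$.
\end{proof}

Suppose that $\theta\mapsto p_\theta$ is a continuously differentiable family
of densities in $L^1(\nu)$, with laws $P_\theta$. Write $f_\theta$ and
$J_\theta$ for the corresponding functions. As $f_\theta(x)$ is a bounded
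multilinear form in $p_\theta$, and $\int\nabla_\theta p_\theta\,d\nu=0$,
\begin{equation}\label{eq:chain}
\nabla_\theta f_\theta(x)=\int J_\theta(x,y)\,\nabla_\theta p_\theta(y)\,\nu(dy).
\end{equation}
An efficient region must follow $\theta$ in all $d$ directions, and
Lemma~\ref{lem:infl} limits the speed at which it can do so. This adapts to
regions the trace argument for gross-error sensitivity \citep{hampel} and the
fingerprinting method \citep{trace}. The role of $\log n$ is analogous to that
of the logarithm of the rank in lower bounds for approximating the identity on
subspaces of $L^1$ \citep{fjs}.

\subsection{Euclidean balls}

\begin{thm}\label{thm:lower-balls}
Let $\HH$ be the class of closed balls of $\R^d$, with Lebesgue measure.
Suppose that a procedure is valid, $K$-stable and
$(L,\varepsilon,\delta)$-efficient, with $L\ge1$, $\varepsilon\le\alpha/2$ and
$\delta\le1/5$. Then
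\[
(K+1)(4+\log L)\ge\frac\alpha{31}\sqrt{\frac d{\log(2nd)}} .
\]
\end{thm}

\begin{proof}
Let $\Lambda:=4+\log L$. We may assume $\Lambda\le d$, since otherwise the
claim is trivial. Let $u_s$ be the uniform density on the centred ball of
radius $r_s:=e^{s/d}$, and put
\[
p:=\Big(1-\frac\alpha2\Big)\int_0^1u_s\,ds+\frac\alpha{2\Lambda}\int_0^\Lambda
u_s\,ds,\qquad p_\theta:=p(\cdot-\theta).
\]
The density $p$ is radial, Lipschitz and supported in $B(0,e)$. A ball of
radius $r_s\ge1$ has surface-to-volume ratio at most $d$, so
$\int\|\nabla p\|\le d$.

Let $a_\theta(s):=\int f_\theta(x)u_s(x-\theta)\,dx$. Validity gives
$\int_0^1a_\theta(s)\,ds\ge1-3\alpha/2\ge1/2$. The ball $B(\theta,r_1)$ has
mass at least $1-\alpha+\varepsilon$, so efficiency gives
$a_\theta(\Lambda)\le\delta+Le^{1-\Lambda}\le1/4$. Let $q$ be the density of
$N(0,\sigma^2I_d)$, and put $a(s):=\int q(\theta)a_\theta(s)\,d\theta$. Then
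$a$ drops by at least $1/4$ within $[0,\Lambda]$.

With $W$ uniform on the unit ball, a change of variables gives
\[
a(s)=\E\int q(x-r_sW)\,f_{x-r_sW}(x)\,dx .
\]
Differentiate in $s$ and change variables back. As
$\int|\langle W,\nabla q\rangle|\le1/\sigma$, we find
\[
|a'(s)|\le\frac{r_s}{d\sigma}+\frac1d\int q(\theta)\int
|\langle x-\theta,\nabla_\theta f_\theta(x)\rangle|\,u_s(x-\theta)\,dx\,d\theta .
\]
Integrate over $[0,\Lambda]$, use $\int_0^\Lambda u_s\,ds\le(2\Lambda/\alpha)p$,
and let $\sigma\to\infty$. This yields
\[
\frac14\le\frac{2\Lambda}{\alpha d}\,\sup_\theta\int
|\langle x-\theta,\nabla_\theta f_\theta(x)\rangle|\,P_\theta(dx).
\]
Now insert \eqref{eq:chain}, and for each $y$ apply Lemma~\ref{lem:infl} with
$\omega(x)=(x-\theta)/\|x-\theta\|$ and with the direction of
$\nabla p(y-\theta)$. The last integral is at most
$r_\Lambda(K+1)t_*\int\|\nabla p\|\le ed(K+1)t_*$. Hence
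$(K+1)\Lambda\ge\alpha/(8et_*)$, and $8e\sqrt2<31$.
\end{proof}

Fix $\alpha$, $\varepsilon$ and $\delta$ as in the theorem, and let $n$ be
polynomial in $d$. A bounded $L$ then forces $K\gtrsim\sqrt{d/\log d}$, while
Theorem~\ref{thm:main} achieves $K\lesssim\sqrt d$, since balls have VC
dimension $d+1$. A bounded $K$ forces $\log L\gtrsim\sqrt{d/\log d}$, while
Remark~\ref{rem:n0} achieves $\log L\lesssim\sqrt{d\log d}$. Keeping both $K$
and $L$ bounded requires $n$ exponential in $d$.

\begin{rem}
This obstruction does not appear at the population level. If the law has a
known density $p$, include $x$ with probability $\clip{\log p(x)+t}$, and
calibrate $t$. The mean volume is at most $e$ times that of any set of mass
$1-\alpha$. For a contamination with a density,
$\int p\log\big(p_\eta/((1-\eta)p)\big)\,d\nu\le\eta/(1-\eta)$, and the
argument of Lemma~\ref{lem:cal}(iii) bounds the change of the region by
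$3\eta/(1-\eta)$.
\end{rem}

\subsection{Dependence on the coverage slack}

\begin{thm}\label{thm:lower-caps}
Let $\X=S^d$ with its uniform probability $\nu$, and let $\HH$ be the class of
closed caps, whose VC dimension is at most $d+2$. Suppose that a procedure is
valid, $K$-stable and $(1+\varepsilon,\varepsilon,\varepsilon)$-efficient, with
$\varepsilon\le\alpha/100$. Then
\[
K+1\ge\frac{c\,\alpha^2}\varepsilon\sqrt{\frac d{\log(2nd)}} .
\]
\end{thm}

\begin{proof}
Let $g(s):=\tanh(\sqrt{d+1}\,s)$ and $b:=48\varepsilon/\alpha<1/2$. For
$\theta\in S^d$ put $g_\theta:=g(\langle\theta,\cdot\rangle)$ and
$p_\theta:=1+b\,g_\theta$. Under $\nu$, the variable
$\sqrt{d+1}\,\langle\theta,x\rangle$ has second moment $1$ and fourth moment at
most $3$. The Paley--Zygmund inequality gives
$\int|g_\theta|\,d\nu\ge\frac3{16}\tanh\frac12>\frac1{12}$.

Let $H$ be the cap centred at $\theta$ of volume $1-\alpha-3\varepsilon$. Its
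complement has volume between $\alpha$ and $1/2$, and it carries the most
negative values of $g_\theta$. So $\int_Hg_\theta\,d\nu\ge\alpha/12$, and
$P_\theta(H)\ge1-\alpha+\varepsilon$. Efficiency implies
\[
\int f_\theta\,d\nu\le(1+\varepsilon)(1-\alpha-3\varepsilon)+\varepsilon
\le1-\alpha-\varepsilon .
\]
Validity then gives $\int f_\theta g_\theta\,d\nu\ge\varepsilon/b=\alpha/48$.

Let $(\theta_0,v_0)$ be a uniformly random orthonormal pair. Put
$\theta_s:=\theta_0\cos s+v_0\sin s$ and
$a(s):=\E\int f_{\theta_s}g_{\theta_0}\,d\nu$. Since $g$ is odd,
$a(0)-a(\pi)\ge\alpha/24$. For fixed $s$, the pair
$(\theta,v):=(\theta_s,d\theta_s/ds)$ is again uniformly random and
orthonormal, and $\theta_0=\theta\cos s-v\sin s$. By \eqref{eq:chain},
\[
a'(s)=b\,\E\iint J_\theta(x,y)\,g'(\langle\theta,y\rangle)\,
\langle v,y\rangle\,g_{\theta_0}(x)\,\nu(dx)\,\nu(dy).
\]
Condition on $\theta$, and let $\omega(x)$ be the direction of the projection
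of $x$ on $\theta^\perp$. Then $g_{\theta_0}(x)$ depends on $v$ only through
$\langle v,\omega(x)\rangle$, so by symmetry
\[
\big|\E_v[\langle v,y\rangle g_{\theta_0}(x)]\big|
=|\langle\omega(x),y\rangle|\,
\big|\E_v[\langle v,\omega(x)\rangle g_{\theta_0}(x)]\big|
\le\frac{|\langle\omega(x),y\rangle|}{\sqrt d}.
\]
Under $P_\theta$, the direction $\omega$ is uniform on the unit sphere of
$\theta^\perp$. Moreover $\nu\le2P_\theta$ and $|g'|\le\sqrt{d+1}$.
Lemma~\ref{lem:infl} gives $|a'(s)|\le3b(K+1)t_*$. Therefore
$\alpha/24\le3\pi b(K+1)t_*$, which is the claim.
\end{proof}

For fixed $\alpha$, Theorems~\ref{thm:main} and~\ref{thm:lower-caps} identify
$\sqrt d/\varepsilon$ as the best stability constant that can be guaranteed
for all classes of VC dimension $d$, up to logarithmic factors.

\appendix
\section{Technical results}\label{app}

\begin{lem}\label{lem:vc}
Let $\HH$ have VC dimension at most $d$, and let $r\ge1$. Each of the following
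holds with probability at least $1-e^{-r}$.
\begin{enumerate}[(a)]
\item The empirical measure of $\ell$ independent draws from $P$ is within
$C\sqrt{(d+r)/\ell}$ of $P$, uniformly on $\HH$.
\item For fixed $y_1,\dots,y_\ell$ and independent Bernoulli variables
$\beta_i$ with mean $q$,
\[
\sup_{H\in\HH}\Big|\sum_i(\beta_i-q)\one_H(y_i)\Big|\le
C\sqrt{(\ell q+r)(d+r)} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $M$ fixed points and independent random signs $\epsilon_i$, the variable
$\sup_H|\sum_i\epsilon_i\one_H(y_i)|$ has $L^r$ norm at most $C\sqrt{M(d+r)}$.
This follows from the chaining bound for VC classes and the bounded
differences inequality \citep[Chapters~6 and~13]{blm}. Symmetrise, and apply
this bound with $M=\ell$ in (a). In (b), apply it conditionally on $\beta$,
with $M=\sum_i\beta_i$, whose $L^r$ norm is at most $C(\ell q+r)$. Markov's
inequality for the $r$-th power gives both claims.
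\end{proof}

\begin{lem}\label{lem:sphere}
Let $\omega$ be uniform on $S^{d-1}$, and let $e_1,\dots,e_n$ have norm at most
$1$. Then $\PP(|\langle\omega,e_1\rangle|>t)\le2e^{-dt^2/2}$ and
$\E\max_j\langle\omega,e_j\rangle\le\sqrt{2\log n/d}$.
\end{lem}

\begin{proof}
The moment of order $2j$ of a coordinate of $\omega$ equals
$(2j-1)!!/(d(d+2)\cdots(d+2j-2))$, which is at most that of $N(0,1/d)$. Hence
$\E e^{s\langle\omega,e_j\rangle}\le e^{s^2/(2d)}$ for all $s$, and both bounds
follow.
\end{proof}

\end{document}
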